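# The integrality gap of the Goemans–Linial relaxation remains of order $\sqrt{\log n}$ after adding all valid inequalities on $k$ points

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fix $k\ge 3$, and add to the Goemans–Linial semidefinite relaxation of the Sparsest Cut Problem every inequality on at most $k$ vertices that is valid for the cut cone. We prove that the resulting program still has integrality gap $\Omega_k(\sqrt{\log n})$ on inputs with $n$ vertices. This order of magnitude is optimal, and the case $k=3$ is the theorem of Naor and Young. The result follows from a geometric statement: the $5$-dimensional Heisenberg group has a left-invariant metric of negative type that is bi-Lipschitz equivalent to the Carnot–Carathéodory metric and in which every $k$ points embed *isometrically* into $L_1$.

## 1 Introduction

An instance of the Sparsest Cut Problem on $n$ vertices is a pair of symmetric matrices $C,D\in M_n([0,\infty))$, the capacities and the demands. Its value is
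$$\mathsf{OPT}(C,D)=\min_{A\subseteq\{1,\dots,n\}}\frac{\sum_{i\in A,\,j\notin A}C_{ij}}{\sum_{i\in A,\,j\notin A}D_{ij}},$$
where the minimum is over the sets for which the denominator is positive. The integrality gap of the Goemans–Linial relaxation of this problem is $\Theta(\sqrt{\log n})$. The lower bound is due to Naor and Young [NY], and the upper bound to Chang, Naor and Ren [CNR].

The Goemans–Linial relaxation combines a semidefinite constraint with the triangle inequalities. A natural way to improve it is to add the pentagonal inequalities, or more generally all the inequalities that cuts satisfy on $k$ vertices. Let $\rho_k(n)$ be the integrality gap of this stronger program, which is defined in Section 1.1. For general fixed $k$, the best lower bound that we know of in the literature is $\exp(\Omega(\sqrt{\log\log n}))$, due to Kane and Meka [KM]; see Section 1.7. We show that the added constraints improve the worst case by at most a constant factor.

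**Theorem 1.1.** *For every $k\ge3$ there is $c_k>0$ such that $\rho_k(n)\ge c_k\sqrt{\log n}$ for all $n\ge2$.*

Since $\rho_k(n)\le\rho_3(n)$, it follows from [CNR] that $\rho_k(n)=\Theta_k(\sqrt{\log n})$.

Throughout, $a\lesssim b$ means $a=O(b)$, and $a\asymp b$ means $a\lesssim b\lesssim a$. Implicit constants may depend on $k$.

### 1.1 The strengthened SDP relaxation

A semi-metric $d$ has *negative type* if $\sqrt d$ embeds isometrically into a Hilbert space. Let $\mathsf{NEG}_{n,k}$ be the cone of semi-metrics of negative type on $\{1,\dots,n\}$ whose restriction to every set of at most $k$ points embeds isometrically into $L_1$. Define
$$\mathsf{SDP}_k(C,D)=\inf_{d\in \mathsf{NEG}_{n,k}}\frac{\sum_{i,j}C_{ij}d(i,j)}{\sum_{i,j}D_{ij}d(i,j)},\qquad \rho_k(n)=\sup_{C,D}\frac{\mathsf{OPT}(C,D)}{\mathsf{SDP}_k(C,D)}.$$

The $L_1$ semi-metrics on a finite set form the closed convex cone generated by the cuts. Hence $\mathsf{SDP}_k$ is a semidefinite program of size $n^{O(k)}$, and it enforces every valid inequality of the cut cone that involves at most $k$ vertices. For $k=3$ it is the Goemans–Linial relaxation.

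### 1.2 Bi-Lipschitz embeddings

Let $c_1(X,d)$ be the least distortion of an embedding of a finite metric space $(X,d)$ into $L_1$. By linear programming duality [Mat, Section 15.5], there are capacities and demands on $X$ with $\mathsf{OPT}(C,D)\ge1$ and $\sum C_{ij}d(i,j)\big/\sum D_{ij}d(i,j)\le 1/c_1(X,d)$. Points may be repeated, so
$$\rho_k(n)\ge c_1(X,d)\qquad\text{whenever } |X|\le n\text{ and } d\in\mathsf{NEG}_{|X|,k}.\tag{1}$$

### 1.3 A metric that embeds locally but not globally

Identify $\mathbb C^2$ with $\mathbb R^4$, whose real inner product is $\langle\cdot,\cdot\rangle$, and put $\omega(x,x')=2\operatorname{Im}(x_1\overline{x_1'}+x_2\overline{x_2'})$. The Heisenberg group $\mathbb H$ is $\mathbb R^4\times\mathbb R$ with the product
$$(x,y)(x',y')=\big(x+x',\,y+y'+\omega(x,x')\big).$$
For $a,b\in\mathbb H$ write $a^{-1}b=(x_{ab},y_{ab})$. Then
$$y_{ac}=y_{ab}+y_{bc}+\omega(x_{ab},x_{bc}),\qquad y_{ab}-y_{a'b}-y_{ab'}+y_{a'b'}=-\omega(x_{aa'},x_{bb'}).\tag{2}$$

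**Theorem 1.2.** *For every $k\ge 3$ there is a left-invariant metric $d_k$ of negative type on $\mathbb H$ such that $d_k(a,b)\asymp|x_{ab}|+\sqrt{|y_{ab}|}$, and every $k$-point subset of $(\mathbb H,d_k)$ embeds isometrically into $L_1$.*

We now describe the metric. Put $N=\max\{k,10\}$, and let $U$ be the first coordinate of a uniformly random unit vector in $\mathbb R^{2N+1}$. For $r\ge0$ and $\xi\in\mathbb R$ define
$$\Phi(r,\xi)=\mathbb E\,(r|U|-|\xi|)_+,\qquad \Psi(\xi)=\mathbb E\,(|\xi|-|U|)_+ .$$
The density of $U$ is proportional to $(1-u^2)_+^{N-1}$. So, with $c_U=\mathbb E|U|$ and $r>0$,
$$\partial_r\Phi(r,\xi)=c_U\,(1-\xi^2/r^2)_+^N,\qquad \Phi(r,\xi)=c_Ur-|\xi|+r\Psi(\xi/r).\tag{3}$$
Note that $\Phi(r,\xi)=0$ when $r\le|\xi|$. The function $\Psi$ is even and $C^2$, with $\Psi(0)=0$ and $\Psi''$ bounded.

Fix a smooth nondecreasing function $\chi$ that vanishes on $[0,1]$, equals $e^{-1/(s-1)}$ for $s$ slightly larger than $1$, and equals $1$ on $[2,\infty)$. Put $\beta=19/10$ and $f(s)=(1+s^2)^{-N-3/2}$. Given parameters $\alpha_0\in(0,1)$ and $T\ge4$, set $S=T^2$ and
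$$\widetilde m(s)=\int_0^T\big(f(s/S)-f(s/u)\big)u^{\beta-1}\,du,\qquad m(s)=\chi(s/\alpha_0)\,\widetilde m(s).$$
Our kernel and its normalizing constant are
$$P(x,y)=\int_0^\infty\Phi\big(\sqrt{|y|},s|x|\big)\,m(s)\,ds,\qquad \sigma=\int_0^\infty s\,m(s)\,ds .$$

**Theorem 1.3.** *Fix $\alpha_0$. If $T$ is large enough, then $\sigma|x_{ab}|+P(x_{ab},y_{ab})$ is an $L_1$ metric on every subset of $\mathbb H$ with at most $k$ points.*

**Theorem 1.4.** *There is $\alpha_0$ such that, for all large enough $T$, there is $\sigma'\ge0$ for which $\sigma'|x_{ab}|+P(x_{ab},y_{ab})$ is a squared Hilbertian distance on $\mathbb H$.*

We record some estimates for later use. For $u\le T$, the function $f(s/S)-f(s/u)$ and its derivatives in $\log s$ are $O(\min\{1,s^2/u^2\})$. The function is at least $f(1)-f(2)$ when $2u\le s\le S$. Therefore
$$|s^r\widetilde m^{(r)}(s)|\lesssim_r\min\{s,T\}^\beta\quad(r\ge 0,\ s>0),\qquad \widetilde m(s)\asymp\min\{s,T\}^\beta\quad(s\le S).\tag{4}$$
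Also, $m_c(s)=\beta^{-1}T^\beta f(s/S)$ satisfies $m\le m_c$, and for $r=0,1,2$,
$$\int_0^\infty s^rm_c\,ds\asymp T^\beta S^{r+1},\qquad\int_0^\infty s^r(m_c-m)\,ds\lesssim T^{\beta+r+1}.\tag{5}$$

### 1.4 From the kernel to the integrality gap

Choose $\alpha_0$ and $T$ so that Theorems 1.3 and 1.4 both apply, and set
$$d_k(a,b)=(\sigma+\sigma')|x_{ab}|+P(x_{ab},y_{ab}).$$
The Euclidean semi-metric $|x_{ab}|$ embeds isometrically into $L_1$ and has negative type. So $d_k$ has negative type and is an $L_1$ metric on every $k$ points. Moreover,
$$\sigma|x|+P(x,y)=\int_0^\infty\mathbb E\max\big\{s|x|,\sqrt{|y|}\,|U|\big\}\,m(s)\,ds\asymp|x|+\sqrt{|y|}.$$
This proves Theorem 1.2.

The four coordinate vectors of $\mathbb R^4$ generate the discrete Heisenberg group inside $\mathbb H$. Its word metric $d_W$ satisfies $d_W(a,b)\asymp|x_{ab}|+\sqrt{|y_{ab}|}$, and its ball $\mathcal B_R$ of radius $R$ has $\asymp R^6$ elements. Naor and Young [NY, Theorem 1.2] proved that
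$$c_1(\mathcal B_R,d_W)\asymp\sqrt{\log R}\qquad(R\ge2).$$
Hence $c_1(\mathcal B_R,d_k)\gtrsim\sqrt{\log|\mathcal B_R|}$, and Theorem 1.1 follows from (1).

### 1.5 Proof of Theorem 1.3

For a suitable $w\in\mathbb R^4$, the kernel $|\langle w,x\rangle|+\Phi(\sqrt{|y|},\langle w,x\rangle)$ is an $L_1$ metric on a given $k$-point set, and it remains one after small perturbations. We would like to integrate it against a measure on $\mathbb R^4$ whose marginals all equal $m$. No rotation-invariant measure will do, because $m$ vanishes near $0$. However, only finitely many directions matter. We construct the measure for those directions, one scale at a time, and remove the remaining error by a perturbation.

We argue by contradiction along sequences, and suppress the index of the sequence. We pass to subsequences so that the finitely many ratios under discussion converge in $[0,\infty]$. In such arguments, implicit constants may depend on the subsequence but not on the index, and all assertions are meant for large indices.

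#### 1.5.1 A single projection

**Lemma 1.5.** *There is $\eta=\eta(k)\in(0,1/2)$ with the following property. Let $X\subseteq\mathbb H$ have at most $k$ points. Let $w\in\mathbb R^4$ and $t>0$, and put $\xi_{ab}=\langle w,x_{ab}\rangle$. Suppose that for all $a,b,a',b'\in X$,*
$$t|x_{ab}|\le|\xi_{ab}|,\qquad|\omega(x_{ab},x_{a'b'})|\le\eta\,|\xi_{ab}|\,|\xi_{a'b'}|.\tag{6}$$
*Let $G:\mathbb R^4\to\mathbb R$ be even, with $\|G\|_{C^2}\le\eta$, and put*
$$r_{ab}=\sqrt{|y_{ab}|}\,\Big(1+G\big(tx_{ab}/\sqrt{|y_{ab}|}\big)\Big),$$
*with $r_{ab}=0$ if $y_{ab}=0$. Then $|\xi_{ab}|+\Phi(r_{ab},\xi_{ab})$ is an $L_1$ metric on $X$.*

*Proof.* It suffices to find $\phi:X\to\mathbb R^{2N+1}$ with $\Phi(|\phi(a)-\phi(b)|,\xi_{ab})=\Phi(r_{ab},\xi_{ab})$ for all $a,b$. Indeed, let $u$ be a random unit vector and put $\zeta_{ab}=\langle u,\phi(b)-\phi(a)\rangle$. The kernel then equals
$$\mathbb E\max\{|\xi_{ab}|,|\zeta_{ab}|\}=\tfrac12\,\mathbb E\big(|\xi_{ab}+\zeta_{ab}|+|\xi_{ab}-\zeta_{ab}|\big),$$
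which is an average of line semi-metrics.

Take a sequence of counterexamples with $\eta\to0$, and put $\Delta_{ab}=|\xi_{ab}|+\sqrt{|y_{ab}|}$. By (2) and (6), $\Delta_{ac}\le2(\Delta_{ab}+\Delta_{bc})$. Form a tree of subsets of $X$, with root $X$. If a node $A$ has at least two points, let $\Delta_A$ be its diameter, and let its children be the classes of the relation $\Delta_{ab}=o(\Delta_A)$.

For $a\ne b$, let $A$ be the smallest node containing both. Call the pair *flat* if $y_{ab}=o(\Delta_A^2)$. By (2), this depends only on the children of $A$ that contain $a$ and $b$. For a small constant $c>0$, set $v_{aa}=0$ and
$$v_{ab}=\begin{cases}c\,\Delta_A^2&\text{if the pair is flat,}\\ r_{ab}^2&\text{otherwise.}\end{cases}$$
A flat pair has $|\xi_{ab}|\asymp\Delta_A$, so both $v_{ab}$ and $r_{ab}^2$ are at most $\xi_{ab}^2$. Thus $\Phi(\sqrt{v_{ab}},\xi_{ab})=\Phi(r_{ab},\xi_{ab})$ for all pairs. It remains to show that $v$ is a squared Euclidean distance.

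We claim that if $\Delta_{aa'},\Delta_{bb'}=o(\Delta_{ab})$, then
$$v_{ab}-v_{a'b}=o(\Delta_{aa'}\Delta_{ab}),\qquad v_{ab}-v_{a'b}-v_{ab'}+v_{a'b'}=o(\Delta_{aa'}\Delta_{bb'}).\tag{7}$$
For flat pairs the left sides vanish. Otherwise, dilate so that $\Delta_{ab}=1$. The four points $(tx,y)$ are within $o(1)$ of each other and satisfy $|tx|\lesssim1$ and $|y|\asymp1$. Near them, $v=\pm y+F(tx,y)$ with a fixed sign and $\|F\|_{C^2}=O(\eta)$. By (2) and (6), replacing $a$ by $a'$ changes $tx$ by $O(\Delta_{aa'})$ and $y$ by $o(\Delta_{aa'})$, and likewise for $b$. The mixed difference of $tx$ is zero, and that of $y$ is $O(\eta\Delta_{aa'}\Delta_{bb'})$. Taylor's formula now gives (7).

Consider the form $B(p,q)=-\frac12\sum v_{ab}\,p(a)q(b)$ on functions of mean zero. For each node $A$ that is not a leaf, choose one point $a_i$ in each child. The vectors $(\delta_{a_i}-\delta_{a_0})/\Delta_A$ with $i\neq 0$ form a basis.

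Entries of $B$ that belong to two different nodes tend to $0$. For disjoint nodes, this is the second estimate in (7). For nodes $A'\subsetneq A$, take $a,a'\in A'$ and $b\in A$. Then $v_{ab}-v_{a'b}=o(\Delta_{A'}\Delta_A)$. This follows from (7) if $b\notin A'$, and both terms are $O(\Delta_{A'}^2)$ if $b\in A'$.

Within one node, (2) shows that $y_{a_ia_j}/\Delta_A^2\to h_j-h_i$ for some real numbers $h_i$. Hence
$$v_{a_ia_j}/\Delta_A^2\longrightarrow\big(|h_i-h_j|-c\,\mathbf 1_{h_i\ne h_j}\big)+c\,\mathbf 1_{i\ne j}.$$
On a finite set of distinct reals, $|h-h'|$ defines a positive definite form, since the indicators of the consecutive intervals are orthogonal. So for small $c$ the bracket defines a positive semidefinite form. The last term defines a positive definite one. Thus the matrix of $B$ converges to a positive definite matrix, and $v$ is eventually a squared Euclidean distance in $\mathbb R^{k-1}$. This is a contradiction. $\square$

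#### 1.5.2 Moving mass away from hyperplanes

Let $\Theta\subseteq S^3$ be a set of at most $k^2$ pairwise nonparallel unit vectors. For a measure $\mu$ on $\mathbb R^4$ write
$$|\mu|_r=\int|w|^r\,d\mu(w),\qquad h_\mu(x)=\int|\langle w,x\rangle|\,d\mu(w).$$
Call $\mu$ *$s$-steep* if $|\langle w,\theta\rangle|\ge s$ for all $\theta\in\Theta$ and $\mu$-almost every $w$.

For a function $\rho\ge0$ on $S^3$, write $h_\rho(x)=\int_{S^3}|\langle u,x\rangle|\rho(u)\,du$. The surface measure is normalized so that $h_1(x)=|x|$.

**Lemma 1.6.** *Let $0\le\rho\le A$. There is $\delta$, with $(\int\rho)^2/A\lesssim\delta\le\int\rho$, such that for every $s>0$ some $s$-steep measure $\nu$ satisfies*
$$h_\nu=h_\rho\ \text{ on }\Theta,\qquad|\nu|_0=\delta/s,\qquad|\nu|_2\lesssim sA .$$
*The constants depend only on $k$.*

*Proof.* The hyperplanes orthogonal to the vectors of $\Theta$ cut $S^3$ into $O(1)$ cells $\Gamma$. For each cell with $p_\Gamma=\int_\Gamma\rho>0$, put
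$$b_\Gamma=\int_\Gamma u\,\rho(u)\,du,\qquad \delta_\Gamma=\min_{\theta\in\Theta}|\langle b_\Gamma,\theta\rangle|.$$
Signs are constant on a cell, so $|\langle b_\Gamma,\theta\rangle|=\int_\Gamma|\langle u,\theta\rangle|\rho$. The band $\{|\langle u,\theta\rangle|\le\tau\}$ has measure $O(\tau)$, so $p_\Gamma^2/A\lesssim\delta_\Gamma\le|b_\Gamma|\le p_\Gamma$. Let $\nu$ give mass $\delta_\Gamma/s$ to the point $sb_\Gamma/\delta_\Gamma$, and take $\delta=\sum_\Gamma\delta_\Gamma$. $\square$

#### 1.5.3 Prescribing marginals on a bounded interval

In the next lemma, $\Theta$ and $g$ vary along a sequence. The point is that the bounds persist when directions come arbitrarily close to each other.

**Lemma 1.7.** *Fix $0<\alpha<\Lambda$. Let $g(s)=\chi(s/\alpha)u(s)$, where $u>0$, and where $u$, $1/u$ and all their derivatives are uniformly bounded on each compact subset of $[\alpha,\infty)$. Along a subsequence there are measures $\mu$ with the following properties.*

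1. *For each $\theta\in\Theta$, the image of $\mu$ under $w\mapsto|\langle w,\theta\rangle|$ agrees with $g(s)\,ds$ on $[0,\Lambda]$.*
2. *$|\mu|_0+|\mu|_2=O(1)$, and $h_\mu=h_\rho$ on $\Theta$ for some $0\le\rho=O(1)$.*
3. *If $w\in\operatorname{supp}\mu$ and $\theta,\theta'\in\Theta$ satisfy $|\langle w,\theta\rangle|,|\langle w,\theta'\rangle|\le\Lambda$, then $\omega(\theta,\theta')=o(1)$, uniformly in $w$.*

*Proof.* **The forest.** Arrange $\Theta$ in a forest. Its roots are the classes of the relation $\min_\pm|\theta\pm\theta'|=o(1)$. Choose signs so that each root has diameter $o(1)$. The children of a node $A$ with at least two elements are the classes of the relation $|\theta-\theta'|=o(\operatorname{diam}A)$.

Put $\ell_A=1$ if $A$ is a root, and otherwise let $\ell_A$ be the diameter of the parent of $A$. Then $\varepsilon_A=\operatorname{diam}(A)/\ell_A=o(1)$.

Choose $\theta_A\in A$, and let $\theta^\perp$ denote the component of $\theta$ orthogonal to $\theta_A$. Every $\theta\in\Theta\setminus A$ has $|\theta^\perp|\gtrsim\ell_A$. A random choice gives a unit vector $n_A\perp\theta_A$ with $|\langle n_A,\theta\rangle|\ge c|\theta^\perp|$ for all $\theta\in\Theta$, where $c=c(k)>0$.

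**The induction hypothesis.** Put $\varrho=s-\alpha$. Call a function *moderate* if it and each of its partial derivatives is $O(\varrho^{-p})$, where $p$ may depend on the derivative.

Each node $A$ receives a target density $g_A(s,\theta)>0$. It is defined for unit vectors with $|\theta-\theta_A|\le\ell_A$ and for $\alpha<s\le\Lambda_A=\Lambda+k^2-\operatorname{depth}(A)$. We require that
$$\frac{g_A}{\ell_A^2\,\chi(s/\alpha)}\ \text{ and its reciprocal are moderate in the variables } s\text{ and } z=\theta^\perp/\ell_A.\tag{8}$$
The roots receive $g$. We construct a measure $\mu_A$ that supplies most of $g_A$, and pass the remainder to the children. We drop the subscript $A$ from $\ell,\varepsilon,n$, and regard $g_A$ as a function of $(s,z)$.

**The measure at a node.** Define the vector-valued function
$$V(s)=-\frac1{g_A(s,0)}\int_\alpha^s\nabla_zg_A(s',0)\,ds'.$$
It is moderate, because $\chi(s/\alpha)\varrho^{-p}$ is increasing near $\alpha$ for every $p$. Choose $M(s)=C_1\varrho^{-p}$ with $C_1$ and $p$ so large that $|V|\le cM/4$, and that $cM|\theta^\perp|/(2\ell)>3\Lambda_A$ for $\theta\in\Theta\setminus A$. Put
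$$w_\pm(s)=s\,\theta_A+\ell^{-1}\big(V(s)\pm M(s)\,n\big).$$
Then
$$|\langle w_\pm(s),\theta\rangle|\ge2\Lambda\qquad(\theta\in\Theta\setminus A).\tag{9}$$

Let $\mu_A$ be the average of the images of $f_A(s)\,ds$ under $w_+$ and $w_-$, where
$$f_A(s)=(1-\psi(s))\,g_A(s,0),\qquad\psi(s)=\zeta(C_2\varepsilon^2\varrho^{-q}).$$
Here $\zeta$ is smooth and nondecreasing, with $\zeta(t)=t$ on $[0,\frac12]$ and $\zeta=1$ on $[1,\infty)$. We will choose $q$ large, and then $C_2$ large. Note that $|\psi^{(r)}|\lesssim_{r,q}\varrho^{-r}\psi$, independently of $C_2$. If $A$ is a leaf, then $\varepsilon=0$ and $\mu_A$ supplies exactly $g_A(s,0)$ in the direction $\theta_A$.

**The remainder.** Suppose that $A$ is not a leaf. Then $f_A$ is supported where $\varrho\ge\varrho_0=(C_2\varepsilon^2)^{1/q}$. For $|z|\le3\varepsilon$ we have
$$\langle w_\pm(s),\theta\rangle=s\sqrt{1-\ell^2|z|^2}+\langle V(s)\pm M(s)n,\,z\rangle .$$
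If $q$ is large, then on $\varrho\ge\varrho_0/4$ this function of $s$ equals $s+o(\varrho^2)$ and has derivative $1+o(1)$. A displacement of this size changes $\chi(s/\alpha)$ by a bounded factor.

By the change of variables formula, the marginal of $\mu_A$ in the direction $\theta$ therefore has a smooth density $F(s,z)$ for $s\le\Lambda_A-1$. This density vanishes for $\varrho\le\varrho_0/2$. Also, $F/(\ell^2\chi(s/\alpha))$ is moderate, with exponents independent of $q$ and $C_2$, and with constants independent of $C_2$. The terms $\pm Mn$ cancel to first order, so
$$F(s,0)=f_A,\qquad\nabla_zF(s,0)=-(f_AV)'.$$

The remainder $H=g_A-F$ thus satisfies
$$H(s,0)=\psi\,g_A(s,0),\qquad\nabla_zH(s,0)=-\big(\psi\,g_A(\cdot,0)\,V\big)'.\tag{10}$$
By Taylor's formula, for some $p'$ independent of $q$,
$$H(s,z)=g_A(s,0)\Big(\psi+O(\varepsilon\varrho^{-p'})\,\psi+O(\varepsilon^2\varrho^{-p'})\Big).$$

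Take $q>2p'$. On $\varrho\ge\varrho_0/2$ we have $\varepsilon\varrho^{-p'}=o(1)$ and $\psi\gtrsim_qC_2\varepsilon^2\varrho^{-q}$. So $H\ge\psi\,g_A(s,0)/2$ there, once $C_2$ is large. On $\varrho\le\varrho_0/2$ we have $H=g_A$. Hence $H/(\varepsilon^2\ell^2\chi(s/\alpha))$ is bounded below by a constant times a power of $\varrho$.

Since $\psi/\varepsilon^2$ is moderate, (10) and Taylor's formula also show that this quotient is moderate in $(s,z/\varepsilon)$. Every child $A'$ has $\ell_{A'}=\varepsilon\ell$. So $g_{A'}=H$ satisfies (8), which completes the induction.

**Conclusion.** Put $\mu=\sum_A\mu_A$. For $\theta\in\Theta$, the marginals of the nodes that contain $\theta$ telescope to $g$ on $[0,\Lambda]$. By (9), the other nodes contribute nothing there. This proves property 1. Property 3 also follows from (9), since $\theta$ and $\theta'$ must lie in a common node.

By (8), $\int f_A\,(M/\ell)^2\,ds=O(1)$. This bounds $|\mu|_0+|\mu|_2$. Finally, for $s\in\operatorname{supp}f_A$ consider the cylinder
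$$Q=w_\pm(s)+\big\{\tau\theta_A+v:\ |\tau|\le\alpha/2,\ v\perp\theta_A,\ |v|\le cM/(4\ell)\big\}.$$
Each functional $\langle\cdot,\theta\rangle$ with $\theta\in\Theta$ has constant sign on $Q$. For $\theta\notin A$ this follows from the choice of $M$. For $\theta\in A$ it holds because $\varepsilon M=o(1)$ on $\operatorname{supp}f_A$ when $q$ is large. So $|\langle w_\pm(s),\theta\rangle|$ is the average of $|\langle\cdot,\theta\rangle|$ over $Q$.

The cylinder has volume $\asymp(M/\ell)^3$ and lies within distance $O(M/\ell)$ of the origin. In polar coordinates the average is therefore $h_\rho(\theta)$, for some $0\le\rho\lesssim(M/\ell)^2$. Integrating against $f_A$ completes the proof of property 2. $\square$#### 1.5.4 Combining the scales

Suppose that Theorem 1.3 fails along a sequence $T\to\infty$, with counterexamples $X$. The cut cone is closed and $P$ is continuous, so we may assume that $x_{ab}\ne0$ and $y_{ab}\ne0$ for $a\ne b$. Let $\Theta$ contain one unit vector from each line $\mathbb Rx_{ab}$.

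The *slope* of a pair is $\sqrt{|y_{ab}|}/|x_{ab}|$. Write
$$P_\mu(x,y)=\int\Phi\big(\sqrt{|y|},\langle w,x\rangle\big)\,d\mu(w).$$
If $\mu$ is $s$-steep, then $P_\mu$ vanishes on pairs of slope at most $s$.

There are scales $1=t_0<t_1<\dots<t_J<t_{J+1}=S$, whose consecutive ratios tend to infinity, and a constant $\Lambda\ge1$, such that every pair belongs to one of the following classes.

- Class $0$: the slope is at most $\Lambda$.
- Class $j$, for $1\le j\le J$: the slope lies in $[t_j/\Lambda,\Lambda t_j]$.
- Class $J+1$: the slope is at least $S/\Lambda$.

Put $M_j=t_j\widetilde m(t_j)$. By (4), $M_{j-1}=o(M_j)$ and $M_{J+1}\asymp T^\beta S$. Let $R\ge8\Lambda$ be a large constant, to be chosen last. Dependence on $R$ is indicated by a subscript.

**Step 1: exact marginals near each scale.** Apply Lemma 1.7 to $m$ on the interval $[0,\Lambda_0]$, where $\Lambda_0=\max\{\Lambda,2/(\eta\alpha_0)\}$. Call the resulting measure $\mu_0$.

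For $1\le j\le J$, split $g_j(s)=\chi(Rs/t_j)\,m(s)$ into the two densities
$$g_j'=\tfrac12\chi(4\Lambda s/t_j)\,m,\qquad g_j''=\chi(Rs/t_j)\big(1-\tfrac12\chi(4\Lambda s/t_j)\big)\,m .$$
By (4), Lemma 1.7 applies to both after rescaling the variable by $t_j$ and the mass by $M_j$. It gives measures $\mu_j'$ and $\mu_j''$ with these marginals on $[0,\Lambda t_j]$. The measure $\mu_j'$ does not depend on $R$. Put $\mu_j=\mu_j'+\mu_j''$, which is $(t_j/R)$-steep.

For $0\le j\le J$ and $r\in\{0,2\}$ we have
$$|\mu_j|_r=O_R(t_j^rM_j),\qquad h_{\mu_j}=h_\rho\ \text{ on }\Theta\ \text{ for some }\ 0\le\rho=O_R(t_jM_j).\tag{11}$$

**Step 2: matching two moments between the scales.** For $1\le j\le J$ put $m_j=m-g_j$ and $|m_j|_r=\int s^rm_j\,ds$. The density $m_j$ is supported in $[0,2t_j/R]$. By (4),
$$M_j\lesssim_R|m_j|_0\lesssim M_j/R,\qquad|m_j|_1\asymp(t_j/R)\,|m_j|_0 .$$
Set $\lambda_0=0$ and $\lambda_j=\lambda_{j-1}+\mu_{j-1}+\nu_j$, where $\nu_j$ is chosen so that
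$$|\lambda_j|_0=|m_j|_0,\qquad h_{\lambda_j}=|m_j|_1\ \text{ on }\Theta.\tag{12}$$

By (11) and induction, this asks for $\nu_j$ to have mass $(1+o(1))|m_j|_0$, and to satisfy $h_{\nu_j}=h_\rho$ on $\Theta$ with $\rho=(1+o(1))|m_j|_1$ uniformly. Lemma 1.6 provides such a measure, with $s$ chosen to give the required mass. This forces $s\asymp t_j/R$. Consequently,
$$|\lambda_j|_2+|m_j|_2\lesssim\big(R^{-3}+o(1)\big)\,t_j^2M_j.\tag{13}$$

**Step 3: the largest scale.** Let $\mu_c$ be the rotation-invariant measure whose image under $w\mapsto|\langle w,\theta\rangle|$ is $m_c(s)\,ds$ for every unit vector $\theta$. Its density is a multiple of $(1+|w|^2/S^2)^{-N-3}$.

Write $M=M_{J+1}$. Choose $\epsilon\to0$ so slowly that $t_J+T=o(\epsilon^4S)$, and put
$$B=\Big\{w:\ \min_{\theta\in\Theta}|\langle w,\theta\rangle|<\epsilon^4S\Big\},\qquad\mu_B=(1-\epsilon)\mathbf 1_B\,\mu_c .$$
Then $|\mu_B|_r\lesssim\epsilon^4S^rM$ for $r=0,1,2$. Also $h_{\mu_B}=h_\rho$ for some $\rho\lesssim SM$ with $\int\rho=|\mu_B|_1$. Lemma 1.6 with $s=\epsilon^2S$ gives a measure $\nu_B$ with
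$$h_{\nu_B}=h_{\mu_B}\ \text{ on }\Theta,\qquad|\nu_B|_0\lesssim\epsilon^2M,\qquad|\nu_B|_2\lesssim\epsilon^2S^2M .$$

Now define
$$\mu=\lambda_J+\mu_J+\nu_B+(1-\epsilon)\mathbf 1_{B^c}\,\mu_c+\nu,$$
where $\nu$ is chosen so that
$$|\mu|_0=\int_0^\infty m\,ds,\qquad h_\mu=\sigma\ \text{ on }\Theta.\tag{14}$$
By (5), (11) and (12), this asks for mass $(1+o(1))\epsilon|\mu_c|_0$, and for $h_\nu=h_\rho$ on $\Theta$ with $\rho=(1+o(1))\epsilon\int s\,m_c\,ds$. Lemma 1.6 provides $\nu$, with $s\asymp S$ and $|\nu|_2\lesssim\epsilon S^2M$. In particular,
$$\int|w|^2\,d|\mu-\mu_c|+\int s^2(m_c-m)\,ds=o(S^2M).\tag{15}$$

**Step 4: the error.** Consider a pair of class $j\le J$. All the summands of $\mu$ introduced after $\mu_j$ are $\Lambda t_j$-steep, so they contribute nothing to $P_\mu$ on this pair. Hence $P_\mu=P$ on class $0$.

For $1\le j\le J$, the measure $\mu_j$ contributes exactly the part of $P$ that comes from $g_j$. By the second identity in (3), together with (12) and (14), every pair of class $1\le j\le J+1$ satisfies
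$$P(x,y)-P_\mu(x,y)=\sqrt{|y|}\;E_j\big(x/\sqrt{|y|}\big),$$
where
$$E_j(z)=\int\Psi(s|z|)\,m_j(s)\,ds-\int\Psi(\langle w,z\rangle)\,d\lambda_j(w)\qquad(j\le J),$$
$$E_{J+1}(z)=\int\Psi(s|z|)\,(m-m_c)(s)\,ds-\int\Psi(\langle w,z\rangle)\,d(\mu-\mu_c)(w).$$
These functions are even and $C^2$, and they vanish at $0$. By (13) and (15),
$$\|\nabla^2E_j\|_\infty\lesssim\big(R^{-3}+o(1)\big)\,t_j^2M_j.\tag{16}$$

**Step 5: removing the error.** For $1\le j\le J$ put $t_j'=t_j/(4\Lambda)$, so that $\mu_j'$ is $t_j'$-steep. Put $t'_{J+1}=c'S$ for a small constant $c'$. Let $\mu'_{J+1}$ be the restriction of $(1-\epsilon)\mu_c$ to the set where $\min_{\theta\in\Theta}|\langle w,\theta\rangle|\ge c'S$. Then $\sum_j\mu_j'\le\mu$. Define
$$I_j(r,z)=\frac1{M_j}\int\partial_r\Phi\big(r,\langle w,z\rangle/t_j'\big)\,d\mu_j'(w).$$
By (3) and the moment bounds for $\mu_j'$, the $C^2$ norm of $I_j$ on $[\frac12,2]\times\mathbb R^4$ is bounded independently of $R$.

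For a pair of class $j$, put $z_{ab}=t_j'x_{ab}/\sqrt{|y_{ab}|}$. Then $|z_{ab}|\le\frac14$, and $|z_{ab}|\gtrsim1$ if $j\le J$. Let $\theta$ be the direction of the pair. The measure $\mu_j'$ gives mass $\gtrsim M_j$ to the set $\{|\langle w,\theta\rangle|\le3t_j/(4\Lambda)\}$. For $j\le J$ this follows from its prescribed marginal, and for $j=J+1$ it holds if $c'$ is small. Hence $I_j(1,z_{ab})\gtrsim1$.

Let $\vartheta_j$ be an even cutoff of bounded $C^2$ norm that equals $1$ at these points $z_{ab}$. We take it to be supported in balls of a small fixed radius about the points $\pm z_{ab}$, so that $I_j(r,z)\gtrsim 1$ on these balls for $r$ near $1$. By (16) and the implicit function theorem, for large $R$ the equation
$$\int_1^{1+G_j(z)}I_j(r,z)\,dr=\frac{\vartheta_j(z)\,E_j(z/t_j')}{M_j}$$
has an even solution that vanishes outside these balls and satisfies $\|G_j\|_{C^2}\lesssim R^{-3}+o(1)$. Fix $R$ so that this norm is at most $\eta$.

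On the summand $\mu_j'$ of $\mu$, replace $\sqrt{|y_{ab}|}$ by the quantity $r_{ab}$ of Lemma 1.5, with $G=G_j$ and $t=t_j'$. This adds exactly the missing term on class $j$. It changes nothing on the other classes, because there the argument of $G_j$ tends to $\infty$, or tends to $0$ with $j\le J$. On the rest of $\mu$ use $G=0$. In view of (14), we have expressed $\sigma|x_{ab}|+P(x_{ab},y_{ab})$ on $X$ as an integral of the kernels of Lemma 1.5.

It remains to check (6). Its first inequality follows from steepness. For the second, note that $|\omega(\theta,\theta')|\le2$. Every summand of $\mu$ other than $\mu_0$ is $s$-steep with $s\to\infty$, so the inequality holds for those summands.

The measure $\mu_0$ is $\alpha_0$-steep. By property 3 of Lemma 1.7, for $w$ in its support either $\omega(\theta,\theta')=o(1)$, or
$$|\langle w,\theta\rangle|\,|\langle w,\theta'\rangle|\ge\alpha_0\Lambda_0\ge2/\eta .$$
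In both cases (6) holds. So $X$ is not a counterexample, and Theorem 1.3 is proved. $\square$

### 1.6 Proof of Theorem 1.4

In this section, implicit constants do not depend on $\alpha_0$ or $T$.

#### 1.6.1 Fourier expansion in the center

For a bounded continuous function $K$ on $[0,\infty)$, put
$$\mathcal TK(x,y)=\int_0^\infty K(\lambda|x|^2)(1-\cos\lambda y)\,\lambda^{-3/2}\,d\lambda .$$
By uniqueness for the Fourier transform, $\mathcal T$ is injective. We compute $\mathcal T^{-1}P$ in two ways.

First, the derivative of $\tau\mapsto\Phi(\sqrt\tau,1)$ is $\frac{c_U}2(1-1/\tau)_+^N\,\tau^{-1/2}$, by (3). Fourier inversion and scaling give $\Phi(\sqrt{|y|},|x|)=\mathcal TK_0(x,y)$, where
$$K_0(s)=\frac{c_U}\pi\sqrt s\int_1^\infty(1-1/\tau)^N\,\tau^{-1/2}\sin(s\tau)\,d\tau .$$
For nonintegral $p>0$, the integral $\int_1^\infty\tau^{-p}e^{is\tau}d\tau$ is a multiple of $s^{p-1}$ plus an entire series in $is$ with real coefficients. Expanding $(1-1/\tau)^N$ therefore gives
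$$K_0(s)=e_1(s)+s^{3/2}e_2(s^2),\qquad e_1,e_2\ \text{entire}.\tag{17}$$
Rotating the contour to $\tau=1+iv/s$ shows that $K_0$ and all its derivatives are $O(s^{-N-1/2})$ at infinity. In particular, $K_0$ is bounded and Lipschitz, and
$$|K_0^{(r)}(s)|\lesssim s^{-10}\qquad(s>0,\ 0\le r\le8).\tag{18}$$
Thus $P=\mathcal TK$ for the bounded Lipschitz function
$$K(s)=\int_0^\infty K_0(v^2s)\,m(v)\,dv.\tag{19}$$

For the second computation, let $Z$ be the norm of a standard Gaussian vector in $\mathbb R^{2N+1}$, independent of $U$. Then $\gamma=ZU$ is a standard Gaussian, and $\mathbb E[Z^2e^{-Z^2s^2/2}]=(2N+1)f(s)$. Hence
$$(2N+1)\int_0^\infty\Phi\big(\sqrt{|y|},s|x|\big)f(s/u)\,ds=\int_0^\infty\mathbb E\big(\sqrt{|y|}\,|\gamma|-s|x|\big)_+\,e^{-s^2/2u^2}\,ds .$$
Insert into the right side the identities
$$\mathbb E\big(\sqrt{|y|}\,|\gamma|-|\xi|\big)_+=\mathbb E\big|\xi+\sqrt{|y|}\,\gamma\big|-|\xi|=\frac2\pi\int_0^\infty\cos(v\xi)\,\frac{1-e^{-v^2|y|/2}}{v^2}\,dv,$$
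$$1-e^{-p|y|}=\frac2\pi\int_0^\infty\frac{p\,(1-\cos\lambda y)}{p^2+\lambda^2}\,d\lambda .$$
Integrate in $s$ and substitute $v^2u^2/2=\lambda t$. Up to a positive universal factor, the result is the image under $\mathcal T$ of
$$s\mapsto\int_0^\infty e^{-ts}\,t^{-1/2}\,\frac{u^4}{u^4+t^2}\,dt .$$

Consequently,
$$K(s)=\int_0^\infty e^{-ts}\kappa(t)\,dt-K_1(s),\qquad K_1(s)=\int_0^{2\alpha_0}K_0(v^2s)\,(\widetilde m-m)(v)\,dv,\tag{20}$$
where, for some $c_N>0$,
$$\kappa(t)=c_N\,t^{-1/2}\int_0^T\frac{t^2(S^4-u^4)}{(S^4+t^2)(u^4+t^2)}\,u^{\beta-1}\,du .$$
We need the following properties of $\kappa$, all immediate from this formula.

- The function $t^{5/2}\kappa(t)$ is nondecreasing, and it is bounded for each fixed $T$.
- For some $c_N'>0$ we have $0\le\kappa(t)\le c_N't^{(\beta-1)/2}$.
- As $T\to\infty$, $\kappa(t)\to c_N't^{(\beta-1)/2}$ for every $t$.

#### 1.6.2 Positivity of the Laguerre coefficients

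Let $\ell_j(s)=L_j^{(1)}(2s)e^{-s}$, where $L_j^{(1)}$ is the Laguerre polynomial. We use the following standard facts [Tha, Chapters 1 and 3].

- The function $\ell_j(|x|^2)e^{iy}$ is positive definite on $\mathbb H$, and $|\ell_j|\le\ell_j(0)=j+1$.
- The $\ell_j$ form an orthogonal basis of $L_2(s\,ds)$, with squared norms $(j+1)/4$.
- $\mathcal L\ell_j=2(j+1)\ell_j$, where $\mathcal L=-s\partial_s^2-2\partial_s+s$.
- For $t>0$ and $q=(t-1)/(t+1)$, we have $e^{-ts}=\sum_j(1-q)^2q^j\ell_j(s)$.

Write $a_j(F)=\frac4{j+1}\int_0^\infty F\ell_j\,s\,ds$, and put $j_0=\alpha_0^{-10}$. We claim that $a_j(K)\ge0$ for all $j$, provided that $\alpha_0$ is small and then $T$ is large.

**The case $j\le j_0$.** As $T\to\infty$, the $j$th coefficient of the first term in (20) tends to
$$c_N'\int_0^\infty(1-q)^2q^j\,t^{(\beta-1)/2}\,dt .$$
The substitution $t\mapsto1/t$ preserves $(1-q)^2\,dt$ and changes the sign of $q$. So this limit is at least
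$$c_N'\int_1^\infty(1-q)^2q^j\big(t^{(\beta-1)/2}-t^{(1-\beta)/2}\big)\,dt\gtrsim(j+1)^{(\beta-3)/2}=(j+1)^{-0.55}.$$

On the other hand, (4) and Minkowski's inequality give
$$\|K_1\|_{L_2(s\,ds)}\lesssim\int_0^{2\alpha_0}v^{\beta-2}\,dv\lesssim\alpha_0^{0.9}.$$
Therefore
$$|a_j(K_1)|\lesssim\alpha_0^{0.9}(j+1)^{-0.5}\lesssim\alpha_0^{0.4}(j+1)^{-0.55}.$$
This proves the claim for these finitely many values of $j$.

**The case $j>j_0$.** Write $K=K_++Q$, where $K_+(s)=\int_1^\infty e^{-ts}\kappa(t)\,dt$. On this range $q\ge0$. Keep only $t\in[j,2j]$ and use the monotonicity of $t^{5/2}\kappa$. For large $T$ this gives
$$a_j(K_+)\gtrsim j_0^{5/2}\kappa(j_0)\,j^{-7/2}\gtrsim\alpha_0^{-29}j^{-7/2}.\tag{21}$$

By (4), (18) and (19), we have $|Q^{(r)}(s)|\lesssim\alpha_0^{-20}s^{-10}$ for $s\ge1$ and $r\le8$. By (17) and (20), on $[0,1]$ we have
$$Q(s)=Q_1(s)+b\,s^{3/2}+s^{7/2}Q_2(s),$$
where $b$ and the $C^8$ norms of $Q_1$ and $Q_2$ are $O(1)$.

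The function $K_*(s)=\int_1^\infty e^{-ts}t^{-5/2}dt$ equals $\Gamma(-\frac32)s^{3/2}$ plus an entire function, and $a_j(K_*)=O(j^{-7/2})$. Put $\widetilde Q=Q-bK_*/\Gamma(-\frac32)$. The bounds above give $\|\mathcal L^4\widetilde Q\|_{L_1(s\,ds)}\lesssim\alpha_0^{-20}$.

The operator $\mathcal L$ is symmetric with respect to $s\,ds$, and the boundary terms vanish when it is moved four times from $\ell_j$ to $\widetilde Q$. Since $|\ell_j|\le j+1$, we get $|a_j(\widetilde Q)|\lesssim\alpha_0^{-20}j^{-4}$. Hence $|a_j(Q)|\lesssim\alpha_0^{-20}j^{-7/2}$. Comparison with (21) proves the claim.

**Conclusion.** For fixed $\alpha_0$ and $T$, the same estimates give $a_j(K)=O(j^{-7/2})$. So $K=\sum_ja_j(K)\ell_j$ uniformly, and $K(|x|^2)\cos y$ is positive definite on $\mathbb H$. The maps $(x,y)\mapsto(\sqrt\lambda\,x,\lambda y)$ are automorphisms of $\mathbb H$. Therefore
$$\int_0^\infty\big(K(0)-K(\lambda|x|^2)\cos\lambda y\big)\lambda^{-3/2}\,d\lambda=\sigma'|x|+P(x,y)$$
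defines a squared Hilbertian distance, where $\sigma'=\int_0^\infty(K(0)-K(\lambda))\lambda^{-3/2}d\lambda$. The constant $\sigma'$ is finite because $K$ is bounded and Lipschitz. It is nonnegative because $|K|\le K(0)$. $\square$

### 1.7 Historical overview and directions for further research

Khot and Vishnoi [KV] proved that the Goemans–Linial relaxation has unbounded integrality gap. Lee and Naor [LN] introduced the Heisenberg group into the subject by constructing a metric of negative type on it. The plan of changing the metric within its bi-Lipschitz class, and of verifying negative type by Fourier analysis, is theirs. Cheeger and Kleiner [CK] proved that the group does not embed into $L_1$, and Cheeger, Kleiner and Naor [CKN] made this quantitative. The sharp estimate of [NY] is the only non-embeddability result that we use. Our contribution is the feasible solution of Theorem 1.2.

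#### 1.7.1 Local embeddability

Hatami, Magen and Markakis [HMM] observed that no unbounded gap for Sparsest Cut was then known in the presence of the pentagonal inequalities. Metrics whose small subsets embed into $L_1$ were studied by Arora et al. [ALNRRV], and by Charikar, Makarychev and Makarychev [CMM], without a negative type requirement.

Examples that also have negative type were constructed by Khot and Saket [KS] and by Raghavendra and Steurer [RS], with bounds given by powers of iterated logarithms. Kane and Meka [KM, Theorem 1.5] obtained the gap $\exp(\Omega(\sqrt{\log\log n}))/k$. These three works apply to a stronger relaxation, the Sherali–Adams hierarchy with a semidefinite constraint. There the distributions over cuts must agree on overlapping subsets. Our local embeddings depend on the subset, and we make no claim about that hierarchy.

The use of a measure that represents a given function in only some directions is reminiscent of Weil's convex bodies that are locally, but not globally, zonoids [Wei].

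#### 1.7.2 The dependence on $k$

Theorem 1.3 is proved by compactness, so we obtain no explicit value of $c_k$. It would be interesting to know whether $c_k\ge k^{-O(1)}$.

#### 1.7.3 Uniform demands

For the basic relaxation with uniform demands, a gap of $\Omega(\sqrt{\log n}/(\log\log n)^3)$ along a sequence of sizes was recently obtained in [OAI]. Our metrics are doubling, so they give no unbounded gap for uniform demands; see the discussion in [NY].

## References

[ALNRRV] S. Arora, L. Lovász, I. Newman, Y. Rabani, Y. Rabinovich and S. Vempala. Local versus global properties of metric spaces. *SIAM J. Comput.* 41 (2012).

[CK] J. Cheeger and B. Kleiner. Differentiating maps into $L^1$, and the geometry of BV functions. *Ann. of Math.* 171 (2010).

[CKN] J. Cheeger, B. Kleiner and A. Naor. Compression bounds for Lipschitz maps from the Heisenberg group to $L_1$. *Acta Math.* 207 (2011).

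[CMM] M. Charikar, K. Makarychev and Y. Makarychev. Local global tradeoffs in metric embeddings. *SIAM J. Comput.* 39 (2010).

[CNR] A. Chang, A. Naor and K. Ren. Random zero sets with local growth guarantees. arXiv:2410.21931. Extended abstract: Optimal rounding for Sparsest Cut, STOC 2025.

[HMM] H. Hatami, A. Magen and V. Markakis. Integrality gaps of semidefinite programs for Vertex Cover and relations to $\ell_1$ embeddability of negative type metrics. arXiv:cs/0601011.

[KM] D. Kane and R. Meka. A PRG for Lipschitz functions of polynomials with applications to sparsest cut. STOC 2013. arXiv:1211.1109.

[KS] S. Khot and R. Saket. SDP integrality gaps with local $\ell_1$-embeddability. FOCS 2009.

[KV] S. Khot and N. Vishnoi. The Unique Games Conjecture, integrality gap for cut problems and embeddability of negative type metrics into $\ell_1$. *J. ACM* 62 (2015).

[LN] J. R. Lee and A. Naor. $L_p$ metrics on the Heisenberg group and the Goemans–Linial conjecture. FOCS 2006.

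[Mat] J. Matoušek. *Lectures on Discrete Geometry.* Springer, 2002.

[NY] A. Naor and R. Young. The integrality gap of the Goemans–Linial SDP relaxation for Sparsest Cut is at least a constant multiple of $\sqrt{\log n}$. STOC 2017. arXiv:1704.01200. Full version: Vertical perimeter versus horizontal perimeter, *Ann. of Math.* 188 (2018).

[OAI] OpenAI. Near-square-root logarithmic integrality gaps for uniform sparsest cut. Preprint, September 2026, github.com/openai/math.

[RS] P. Raghavendra and D. Steurer. Integrality gaps for strong SDP relaxations of Unique Games. FOCS 2009.

[Tha] S. Thangavelu. *Harmonic Analysis on the Heisenberg Group.* Birkhäuser, 1998.

[Wei] W. Weil. Blaschkes Problem der lokalen Charakterisierung von Zonoiden. *Arch. Math.* 29 (1977).
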